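# A Quantitative Ergodic Theorem for Bounded Lipschitz Random Lagrangians with an Application to Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study ergodic averages of a random lagrangian with values in $[-1,1]$. It is convex and 1-Lipschitz in the primal variable, which ranges over a closed convex subset of the unit ball of a separable Hilbert space, and concave in the dual variable. No mixing is assumed. We prove that the number of upcrossings of an interval of length $\varepsilon\le1$ by the sampled saddle value has an exponential tail at scale $C\varepsilon^{-11}e^{\pi/\varepsilon}$, in every dimension, and that the factor $e^{\pi/\varepsilon}$ is attained. For pure minimization the scale is polynomial in $1/\varepsilon$. Under $\lambda$-strong convexity, with $\lambda,\varepsilon\le1/2$, the worst-case expected number of $\varepsilon$-jumps of the sampled solution is $\exp\Theta(1/(\lambda\varepsilon))$ as $\lambda\varepsilon\to0$. We then suppose that a decision maker sees $T$ stationary observations and chooses a decision together with the length, at most $T$, of the following period. The minimax expected excess cost on that period, over this class of lagrangians, is $(\pi+o(1))/\log\log T$.

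**AMS Subject Classification:** 90C15, 90C47, 37A30

**Keywords:** Ergodic theory, stochastic programming, lagrangian, saddle point, upcrossing inequality, Hilbert transform.

## 1 Introduction

A convex stochastic program with constraints in expectation has the form

$$(M)\qquad \text{minimize } E\{f_0(\xi,x)\}\quad\text{subject to}\quad E\{g_i(\xi,x)\}\le0,\ \ i=1,\dots,m,\quad x\in X.$$

Replacing the constraints by a convex penalty $\theta$, with conjugate $\theta^*$, leads to the random lagrangian

$$L(\xi,x,y)=f_0(\xi,x)+\langle g(\xi,x),y\rangle-\theta^*(y).$$

The law of $\xi$ is usually known only through a time series $\xi^1,\xi^2,\dots$, which we take to be stationary. One then solves the saddle point problem for

$$L^\nu(x,y)=\frac1\nu\sum_{k=1}^\nu L(\xi^k,x,y).$$

The consistency of this procedure has been studied by several authors. Korf and Wets [14] and Choirat, Hess and Seri [7] proved ergodic theorems for minimization problems. For iid samples, Abdulfattah [1] treated lagrangians and Salim [21] treated monotone operators. Bagh and Casey [3] proved the epi/hypo-convergence of $L^\nu$ under ergodic sampling, and deduced that cluster points of sampled saddle points solve the true problem.

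These theorems say nothing about finite samples. Known rates use independence or mixing, see e.g. [9], and under ergodicity alone even the mean of a bounded variable admits no uniform rate [16]. What can be bounded uniformly is the number of times an estimate changes appreciably. Bishop [4] did this for ergodic averages; see also [12], [13]. Krawczak [15] and Hochman [10] did it for subadditive processes. That covers optimal values of minimization problems, because the minimum of a sum is at least the sum of the minima. The saddle value of a sum is neither subadditive nor superadditive, and we know of no earlier dimension-free bound for it.

We determine how long sampled saddle problems can keep changing. Throughout, $|L|\le1$, $L$ is convex and 1-Lipschitz in $x$ on a closed convex subset of a Hilbert unit ball, and $L$ is concave in $y$. The dual set is an arbitrary convex set. We prove the following.

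1. The worst-case expected number of upcrossings of an interval of small length $\varepsilon$ by the saddle value of $L^\nu$ lies between $c\,e^{\pi/\varepsilon}$ and $C\varepsilon^{-11}e^{\pi/\varepsilon}$.
2. If $L$ is $\lambda$-strongly convex in $x$, with $\lambda,\varepsilon\le 1/2$, the worst-case expected number of $\varepsilon$-jumps of the primal solution lies between $c\,e^{\pi/(2\lambda\varepsilon)}$ and $e^{C/(\lambda\varepsilon)}$. Under the symmetric hypotheses in $y$, the upper bound holds for the saddle point.
3. From $T$ observations one can choose a horizon $\nu\le T$ and a decision whose expected excess cost on the next $\nu$ observations is at most $(\pi+o(1))/\log\log T$. No rule has a better worst-case constant.

For minimization the first two quantities are polynomial and the third is $O(\log\log T/\log T)$. In this sense saddle problems are exponentially harder than minimization under stationary sampling. Our lower bounds use linear programs, regularized in the case of item 2, whose dimension grows with $1/\varepsilon$ or $T$. Since we assume boundedness and a Lipschitz condition, our theorems do not contain those of [3].

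The question in item 3 comes from the selective prediction and learning of Drucker [8] and Qiao and Valiant [19], [20]. Our decision rule adapts the two-scale algorithm of [20], whose analysis rests on a telescoping sum that is not available for saddle values. We replace that sum by a triangular system of inequalities, similar to the one in James's criterion for super-reflexivity [11]. The logarithmic growth of triangular truncation [17], its constant $1/\pi$ [2], and the binomial factorization of the triangular matrix (see [5], [18]) are classical. What is new here is that they govern the ergodic theory of lagrangians.

Section 2 treats nested restrictions of one deterministic lagrangian. Section 3 describes the sampling and reduces ergodic averages to martingales, which are handled in Section 4. Section 5 contains the ergodic theorems and the examples showing their sharpness. Section 6 gives the application to stochastic programming. The letters $c,C$ denote positive absolute constants.

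## 2 Nested Saddle Problems

Let $H$ be a separable real Hilbert space and $X$ a nonempty closed convex subset of its unit ball. Let $Y$ be a nonempty convex subset of a real vector space.

We call $L:X\times Y\to[-1,1]$ a *normalized lagrangian* if each $L(\cdot,y)$ is convex and 1-Lipschitz and each $L(x,\cdot)$ is concave. It has *modulus* $\lambda\in[0,1]$ if each $L(\cdot,y)-\frac\lambda2|\cdot|^2$ is convex. These properties pass to averages. The *primal function* and the *value* of $L$ are

$$F_L(x)=\sup_{y\in Y}L(x,y),\qquad \operatorname{val}L=\min_{x\in X}F_L(x).$$

The Kneser–Fan minimax theorem states that $\min_x\sup_y=\sup_y\min_x$ for a function that is convex and lsc in $x$ on a compact convex set and concave in $y$ on a convex set. It applies to $L$, since $X$ is weakly compact.

If $\lambda>0$, the minimizer of $F_L$ is unique, and we denote it by $\operatorname{sol}L$. We write $\|L-L'\|$ for the uniform distance.

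**Lemma 2.1.** *We have $|\operatorname{val}L-\operatorname{val}L'|\le\|L-L'\|$. If both lagrangians have modulus $\lambda>0$, then $\lambda|\operatorname{sol}L-\operatorname{sol}L'|^2\le2\|L-L'\|$.*

**Proof.** The first claim is clear. For the second, let $x,x'$ be the two solutions. Add $F_L(x')\ge F_L(x)+\frac\lambda2|x-x'|^2$ to the same inequality with the roles exchanged. □

A *nested family of length $N$* consists of a normalized lagrangian $K$, nonempty closed convex sets $X_1\subset\dots\subset X_N\subset X$, and nonempty convex sets $Y_1\subset\dots\subset Y_N\subset Y$. We let $v_j$ be the value of $K$ on $X_j\times Y_j$, and $x_j$ a primal solution of that problem.

**Lemma 2.2.** *If $K$ has modulus $\lambda\ge0$, there are $u_1,\dots,u_N$ in the unit ball of $H$ such that*

$$\langle u_j,x_i-x_k\rangle\ \ge\ v_j-v_k+\tfrac\lambda2|x_k-x_j|^2\qquad(i\le j\le k).\tag{1}$$

**Proof.** Fix $j$ and $\delta>0$. By the minimax theorem, there is $y\in Y_j$ such that $f=K(\cdot,y)$ has minimum at least $v_j-\delta$ on $X_j$. Let $z\in X_j$ attain this minimum.

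Extend $f$ to the 1-Lipschitz convex function $\inf_{x'\in X}\{f(x')+|\cdot-x'|\}$ on $H$. The optimality condition at $z$ gives a subgradient $u$ with $|u|\le1$ and

$$\langle u,x_i-z\rangle\ge0\qquad(i\le j).$$

For $k\ge j$ we have $y\in Y_k$, so

$$v_k\ge f(x_k)\ge v_j-\delta+\langle u,x_k-z\rangle+\tfrac\lambda2|x_k-z|^2.$$

Together these give $\langle u,x_i-x_k\rangle\ge v_j-v_k-\delta+\frac\lambda2|x_k-z|^2$. The case $i=k=j$ shows that $\frac\lambda2|x_j-z|^2\le\delta$. Let $\delta\to0$ and take for $u_j$ a weak cluster point of the vectors $u$. □

We shall sum (1) against a truncated Hilbert kernel. Let $(z_j)$ be an $N$-periodic sequence in the unit ball of $H$, and let $\operatorname{avg}$ denote the average over a period. In the complexification of $H$, write $z_j=\sum_\alpha\hat z(\alpha)e^{\mathrm ij\alpha}$, where $\alpha$ runs over the multiples of $2\pi/N$ in $(-\pi,\pi]$. The measure $\mu=\sum_\alpha|\hat z(\alpha)|^2\delta_\alpha$ has mass at most one. For integers $n,k\ge1$ put

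$$w^n_k=\Big(\frac1k-\frac1n\Big)_+,\qquad h^n_j=\sum_kw^n_k(z_{j-k}-z_{j+k}),$$

$$D(k)=\operatorname{avg}|z_{j+k}-z_j|^2,\qquad\psi(n)^2=\int\min\{1,n^2\alpha^2\}\,d\mu.$$

The function $\psi$ is nondecreasing and at most one. The sum $W_n=\sum_kw_k^n$ lies between $\log n-1$ and $\log n$.

**Lemma 2.3.** *We have*

(i) $\operatorname{avg}|h^n_j|\le\pi\psi(n)$;

(ii) $D(1)\le4\psi(1)^2$;

(iii) $\sum_kw^n_kD(k)\ge c\,m\,\psi(l)^2$ *whenever* $n=2^ml$.

**Proof.** The Fourier multiplier of $z\mapsto h^n$ has absolute value $2\big|\sum_{k\le n}(1-k/n)\sin(k\alpha)/k\big|$. The sum is a Fejér mean of the sawtooth function, which is bounded by $\pi/2$. Using also $|\sin k\alpha|\le k|\alpha|$, the multiplier is at most $\min\{\pi,n|\alpha|\}$. Parseval's identity and the Cauchy–Schwarz inequality give (i).

Since $D(k)=\int|e^{\mathrm ik\alpha}-1|^2d\mu$, (ii) is immediate.

For (iii) we first note that

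$$\frac1l\sum_{k=1}^l|e^{\mathrm ik\alpha}-1|^2\ge c\min\{1,l^2\alpha^2\}\qquad(|\alpha|\le\pi).$$

If $l|\alpha|\le2\pi$, use $|e^{\mathrm ik\alpha}-1|\ge2k|\alpha|/\pi$ for $k\le\max\{1,l/2\}$. Otherwise use $|\sum_{k\le l}\cos k\alpha|\le\pi/|\alpha|<l/2$.

Now $w^{2l}_k-w^l_k$ is nonnegative, and equals $1/(2l)$ for $k\le l$. Hence doubling $l$ increases $\sum_kw_k^lD(k)$ by at least $c\,\psi(l)^2/2$. Double $m$ times and use the monotonicity of $\psi$. □

**Theorem 2.4.** *For a nested family of length $2N$ and every integer $n\ge3$,*

$$\frac1N\sum_{j=1}^N(v_{2j-1}-v_{2j})\le\frac{\pi}{\log n-1}+\frac{4n}N.$$

**Proof.** Let $\Delta$ be the left side. Since $\Delta\le2$, we may assume $N>2n$. Put $z_j=x_{2j}$ and extend periodically. For $n<j\le N-n$ and $1\le k\le n$, inequality (1) gives

$$\langle u_{2j-1},z_{j-k}-z_{j+k}\rangle\ge v_{2j-1}-v_{2j+2k}.$$

For fixed $k$, the sum of the right sides over these $j$ is at least $N\Delta-4n$. Multiply by $w_k^n$ and sum over $k$. By Lemma 2.3(i),

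$$W_n(N\Delta-4n)\le\sum_{j=1}^N|h^n_j|\le\pi N.\qquad\square$$

**Theorem 2.5.** *Let $\lambda,\varepsilon\in(0,1]$. A nested family of modulus $\lambda$ and length $N\ge e^{C/(\lambda\varepsilon)}$ satisfies*

$$\frac1N\sum_{j<N}|x_{j+1}-x_j|^2<\varepsilon^2.$$

**Proof.** Suppose not. Extend $x_j,u_j,v_j$ periodically and take $z_j=x_j$. Then $\psi(1)\ge\varepsilon/2$ by Lemma 2.3(ii).

Let $n^2\le\varepsilon N/24$. For $n<j\le N-n$ and $1\le k\le n$, inequality (1) reads

$$\tfrac\lambda2|x_{j+k}-x_j|^2\le v_{j+k}-v_j+\langle u_j,x_{j-k}-x_{j+k}\rangle.$$

For the other $2n$ indices in a period, it holds after adding 6 to the right side. The terms in $v$ cancel when we average over a period. Hence

$$\tfrac\lambda2\sum_kw^n_kD(k)\le\pi\psi(n)+\frac{12nW_n}N\le(\pi+1)\psi(n).$$

By Lemma 2.3(iii), there is an absolute $c_1>0$ such that

$$\psi(2^ml)\ge c_1\lambda m\,\psi(l)^2\qquad\text{whenever }(2^ml)^2\le\varepsilon N/24.\tag{2}$$

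Put $l_0=1$, $m_i=\lceil2/(c_1\lambda\psi(l_i))\rceil$ and $l_{i+1}=2^{m_i}l_i$. As long as (2) applies, $\psi$ at least doubles at each step, so $\psi(l_i)\ge2^{i-1}\varepsilon$.

For $I=\lceil\log_2(4/\varepsilon)\rceil$, the first $I$ exponents $m_i$ then sum to at most $I+8/(c_1\lambda\varepsilon)$. If $C$ is large enough, (2) therefore applies at all $I$ steps. This gives $\psi(l_I)\ge2$, a contradiction. □

**Remark 1.** If $Y$ is a point, then $v_j-v_{j+1}\ge\frac\lambda2|x_{j+1}-x_j|^2\ge0$. By telescoping, the left sides in Theorems 2.4 and 2.5 are at most $2/N$ and $4/(\lambda N)$, respectively.

## 3 Probabilistic Framework

Let $(\Xi,\mathcal S,P)$ be a probability space, let $\varphi:\Xi\to\Xi$ be measure preserving, and put $\xi^k=\varphi^{k-1}(\xi)$. A *normalized random lagrangian* is a family $L(\xi)=L(\xi,\cdot,\cdot)$ of normalized lagrangians on $X\times Y$ such that:

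(i) $L(\cdot,x,y)$ is measurable for all $x,y$;

(ii) some countable $Y_0\subset Y$ gives the same supremum as $Y$ for every finite average of the functions $L(\xi,x,\cdot)$.

Condition (ii) is automatic when $Y\subset\mathbb R^m$, or when $Y$ is a separable metric space and $L$ is continuous in $y$. It serves only to make sampled values and solutions measurable.

For a finite set $I$ of indices, let $L_I$ be the average of $L(\xi^k)$ over $k\in I$. Thus $L^\nu=L_{\{1,\dots,\nu\}}$. We shall use the bound

$$\|L_I-L_A\|\le2(1-|I|/|A|)\qquad(I\subset A).\tag{3}$$

Let $\mathcal C$ be a set of ordered pairs of lagrangians. For a sequence $(L_s)$, let $\#\mathcal C$ be the supremum of the $k$ for which there are indices $s_1<t_1\le s_2<\dots\le s_k<t_k$ with every $(L_{s_i},L_{t_i})\in\mathcal C$. Two counts concern us:

- the number $U_{a,b}$ of *upcrossings*, given by the pairs with $\operatorname{val}L\le a$ and $\operatorname{val}L'\ge b$;
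- the number $J_\varepsilon$ of *jumps*, given by the pairs with $|\operatorname{sol}L-\operatorname{sol}L'|\ge\varepsilon$.

A *finite martingale* is specified by a finite probability space $\Omega$, normalized lagrangians $(L_\omega)_{\omega\in\Omega}$ and a filtration $\mathcal F_0\subset\dots\subset\mathcal F_S$. Its term $M_s(\omega)$ is the average of the lagrangians over the atom of $\mathcal F_s$ that contains $\omega$. We compute counts along $M_S,\dots,M_0$, so that the averaging sets grow, as they do for $L^\nu$.

The next lemma combines Calderón's transference [6] with a randomly chosen filtration. All lagrangians in it have a fixed modulus $\lambda\ge0$.

**Lemma 3.1.** *Let $0<\eta\le1/8$ and $\Lambda\ge1$. Let $\mathcal C$ define one of the two counts above, and suppose $\|L-L'\|>6\eta$ for all $(L,L')\in\mathcal C$. Let $\mathcal C'$ contain every pair that is within $6\eta$, in each component, of a pair in $\mathcal C$. If $E\exp(\#\mathcal C'/\Lambda)\le2$ for every finite martingale, then along $(L^\nu)$,*

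$$E\exp\Big(\frac{\eta^4\,\#\mathcal C}{32\Lambda}\Big)\le3.$$

**Proof.** Fix $\xi$ and integers $R>3\nu_0$. Give $\Omega=\{1,\dots,R\}$ the uniform measure and attach $L(\xi^t)$ to the point $t$. Assign independent uniform labels to the bonds between consecutive points. Let $\mathcal F_s$ be generated by cutting $\Omega$ at the $s$ bonds with the smallest labels. An interval is an atom of some $\mathcal F_s$ if its two boundary bonds have smaller labels than all its interior bonds.

Fix $t$ with $\nu_0<t\le R-2\nu_0$, and write $I_\nu=\{t,\dots,t+\nu-1\}$.

*One pair of intervals.* Suppose $1/\eta\le\nu$ and $(1+3\eta)\nu<\nu'\le\nu_0$. Put $q=\lfloor\eta\nu\rfloor$ and $q'=\lfloor\eta\nu'\rfloor$. Define four disjoint sets of bonds:

- $Z_-$ and $Z_+$ consist of the $q$ bonds immediately to the left and to the right of the interior bonds of $I_\nu$;
- $Z'_-$ consists of the $q'$ bonds immediately to the left of $Z_-$;
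- $Z'_+$ consists of the $q'$ bonds immediately to the right of the interior bonds of $I_{\nu'}$.

Let $B$ be the event that, among the bonds from $Z_-$ through $Z_+$, the two smallest labels lie one in $Z_-$ and one in $Z_+$. Define $B'$ in the same way with $Z'_\pm$. Each event has probability at least

$$\frac{2(\eta/2)^2}{(1+3\eta)^2}\ge\frac{\eta^2}4.$$

The event $B$ depends only on the relative order of the labels from $Z_-$ through $Z_+$, and $B'$ is invariant under permutations of those labels. So the two events are independent.

With probability at least $p=\eta^4/16$, therefore, the pair is *captured*: there are atoms $A\subsetneq A'$ with

$$I_\nu\subset A,\quad |A|\le(1+3\eta)\nu,\qquad I_{\nu'}\subset A',\quad|A'|\le(1+3\eta)\nu'.$$

By (3), $(L_{I_\nu},L_{I_{\nu'}})\in\mathcal C$ then implies $(L_A,L_{A'})\in\mathcal C'$.

*All pairs.* Let $k(t)$ be the count $\#\mathcal C$ along $(L_{I_\nu})_{\nu\le\nu_0}$, and choose pairs $(\nu,\nu')$ that realize it. By (3) and the hypothesis on $\mathcal C$, each has $\nu'>(1+3\eta)\nu$. Discard the first $\lceil1/\eta\rceil$ pairs and keep every other one of the rest.

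Both atoms capturing a retained pair are shorter than both atoms capturing any later retained pair. All these atoms contain $t$, so they are nested in the right order. Hence the martingale count $\#\mathcal C'(t)$ is at least the number of captured pairs. The mean of that number over the labels is at least $p(k(t)-\lceil1/\eta\rceil)/2$.

Apply Jensen's inequality over the labels, and then the hypothesis for each choice of labels. This gives

$$\frac1R\sum_{\nu_0<t\le R-2\nu_0}\exp\Big(\frac{p\,(k(t)-\lceil1/\eta\rceil)}{2\Lambda}\Big)\le2.$$

Integrate in $\xi$. By stationarity, all the terms have the same integral. Let $R\to\infty$, then $\nu_0\to\infty$, and use $\exp(p\lceil1/\eta\rceil/2)\le3/2$. □

## 4 Fluctuation Theorems for Martingales of Lagrangians

A finite martingale defines a single lagrangian

$$K(x,y)=E\,L_\omega(x(\omega),y(\omega)),\qquad x\in X^\Omega\subset L^2(\Omega;H),\quad y\in Y^\Omega.$$

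It is normalized, with the same modulus as the $L_\omega$. For $\sigma$-fields $\mathcal A,\mathcal B$ on $\Omega$, let $v(\mathcal A,\mathcal B)$ be the value of $K$ when $x$ is $\mathcal A$-measurable and $y$ is $\mathcal B$-measurable. Increasing pairs of $\sigma$-fields give a nested family.

If $\tau\le S$ is a stopping time, the problem for $\mathcal A=\mathcal B=\mathcal F_\tau$ splits over the atoms. Its value is $E\operatorname{val}M_\tau$ and, when $\lambda>0$, its solution is $\operatorname{sol}M_\tau$.

**Theorem 4.1.** *Let $0<\varepsilon\le1$. Every finite martingale satisfies the following.*

(i) *If $b-a=\varepsilon$, then $E\exp(U_{a,b}/\Lambda)\le2$ with $\Lambda=C\varepsilon^{-3}e^{\pi/\varepsilon}$.*

(ii) *If the modulus is $\lambda>0$, then $E\exp(J_\varepsilon/\Lambda)\le2$ with $\Lambda=e^{C/(\lambda\varepsilon)}$.*

**Proof.** (i) In the forward order of the filtration, $U=U_{a,b}$ counts downcrossings. Let $\sigma_1\le\tau_1\le\sigma_2\le\dots$ be the successive times at which $\operatorname{val}M_s$ is at least $b$, then at most $a$, and so on. A time that does not exist is set equal to $S$. At most one crossing is incomplete, so

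$$\sum_{j\le N}(\operatorname{val}M_{\sigma_j}-\operatorname{val}M_{\tau_j})\ge\varepsilon\min\{U,N\}-2.$$

Theorem 2.4, applied to $\mathcal F_{\sigma_1}\subset\mathcal F_{\tau_1}\subset\dots\subset\mathcal F_{\tau_N}$, gives

$$\varepsilon P(U\ge N)\le\frac\pi{\log n-1}+\frac{4n+2}N.$$

Take $n=\lceil e^{\pi/\varepsilon+2\pi+1}\rceil$ and $N=\lceil30n/\varepsilon^2\rceil$. Then

$$P(U\ge N)\le\frac1{1+2\varepsilon}+\frac\varepsilon6\le1-\frac\varepsilon2.$$

Conditionally on an atom of $\mathcal F_{\tau_{kN}}$, the remaining process is again a finite martingale. Hence $P(U\ge kN)\le(1-\varepsilon/2)^k$ for all $k$. Integrating this tail proves (i) with $\Lambda=6N/\varepsilon$.

(ii) Let $\tau_1=0$. Let $\tau_{j+1}$ be the first later time at which $\operatorname{sol}M_s$ is at distance at least $\varepsilon/2$ from $\operatorname{sol}M_{\tau_j}$, or $S$ if there is none. Let $J'$ be the number of such departures.

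If the solutions at times $s<t$ are at least $\varepsilon$ apart, a departure occurs in $(s,t]$. Thus $J_\varepsilon\le J'$. Theorem 2.5, with $\varepsilon/4$ in place of $\varepsilon$, gives for $N=\lceil e^{C/(\lambda\varepsilon)}\rceil$

$$\frac{N-1}N\,\frac{\varepsilon^2}4\,P(J'\ge N-1)<\frac{\varepsilon^2}{16}.$$

So $P(J'\ge N)\le1/2$. Restarting as in (i) gives $P(J'\ge kN)\le2^{-k}$, and (ii) follows after increasing $C$. □

## 5 Ergodic Theorems for Random Lagrangians

We now prove our main results. In this section all counts refer to the sequence $(L^\nu)_{\nu\ge1}$.

**Ergodic Theorem 5.1.** *Let $L$ be a normalized random lagrangian and let $\varphi$ be measure preserving. If $0<b-a=\varepsilon\le1$, then*

$$E\exp(U_{a,b}/\Lambda)\le3,\qquad\Lambda=C\varepsilon^{-11}e^{\pi/\varepsilon}.$$

*In particular, $P(U_{a,b}\ge k)\le3e^{-k/\Lambda}$, and $\operatorname{val}L^\nu$ converges almost surely.*

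**Proof.** Take $\eta=\varepsilon^2/24$. By Lemma 2.1, the two members of an upcrossing pair are at distance at least $\varepsilon>6\eta$. A pair within $6\eta$ of it crosses the interval $[a+\varepsilon^2/4,\ b-\varepsilon^2/4]$.

The length $\varepsilon'$ of this interval satisfies $\varepsilon'\ge\varepsilon/2$ and $1/\varepsilon'\le1/\varepsilon+1$. Apply Theorem 4.1(i) to it, and then Lemma 3.1. Convergence follows because each interval with rational endpoints is almost surely crossed finitely often. □

**Ergodic Theorem 5.2.** *Suppose in addition that every $L(\xi)$ has modulus $\lambda\in(0,1]$. For $0<\varepsilon\le1$,*

$$E\exp(J_\varepsilon/\Lambda)\le3,\qquad\Lambda=e^{C/(\lambda\varepsilon)},$$

*and $\operatorname{sol}L^\nu$ converges in norm almost surely. If $(y,x)\mapsto-L(\xi,x,y)$ satisfies the same hypotheses, both conclusions hold for the saddle point of $L^\nu$.*

**Proof.** Take $\eta=\lambda\varepsilon^2/192$. By Lemma 2.1, the members of a jump pair are at distance at least $\lambda\varepsilon^2/2>6\eta$. A perturbation of size $6\eta$ moves a solution by at most $\varepsilon/4$. Apply Theorem 4.1(ii) with $\varepsilon/2$, then Lemma 3.1, and absorb the factor $\eta^{-4}$ into $\Lambda$.

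A sequence with finitely many jumps of each size is Cauchy. Finally, an $\varepsilon$-jump of the saddle point is an $\varepsilon/2$-jump of one of its two components. The last assertion follows by the Cauchy–Schwarz inequality. □

**Remark 2.** Suppose $\varphi$ is ergodic, $X$ and $Y$ are compact subsets of Euclidean spaces, and each $L(\xi)$ is continuous. Then $L^\nu\to EL$ uniformly almost surely, and the limits above are the value and the solution of the true problem. For general $Y$ we assert only that the limits exist.

**Remark 3.** If $Y$ is a point, Remark 1 can replace Theorems 2.4 and 2.5. The same proofs then give scales $\Lambda$ that are polynomial in $1/\varepsilon$ and $1/\lambda$.

**A Note of Caution.** For each fixed $x$, the process $\nu F_{L^\nu}(x)$ is subadditive, so Hochman's inequality applies to it. It is tempting to conclude that the minimum over $x$ fluctuates about as rarely. It need not, because successive crossings can be produced by different points $x$. The next theorem shows that the exponential bounds cannot be avoided.

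We use the numbers $r_k=4^{-k}\binom{2k}k$, the Taylor coefficients of $(1-z)^{-1/2}$. They satisfy

$$\sum_{k=0}^lr_kr_{l-k}=1\quad(l\ge0),\qquad r_k\le1,\qquad r_k^2\le\frac1{\pi k},\qquad r_k^2\sim\frac1{\pi k}.\tag{4}$$

Thus $G_N=\sum_{k<N}r_k^2$ is at most $2+\pi^{-1}\log N$, and is asymptotic to $\pi^{-1}\log N$.

**Theorem 5.3.** *Let $0<\varepsilon,\lambda\le1/2$. In each of the following statements, $\varphi$ is an ergodic rotation of a finite set and the spaces are finite dimensional.*

(i) *There is a normalized random lagrangian, affine in each variable, for which $U_{-\varepsilon,0}\ge c\,e^{\pi/\varepsilon}$ with probability at least $1/2$.*

(ii) *There is a normalized random lagrangian of modulus $\lambda$ for which $J_\varepsilon\ge c\,e^{\pi/(2\lambda\varepsilon)}$ with probability at least $1/2$.*

**Proof.** (i) Let $N=\lfloor e^{\pi/\varepsilon-2\pi}\rfloor$ and $G=G_N\le1/\varepsilon$. Let $X$ be the unit ball of $\mathbb R^N$, with standard basis $(e_k)$. Given signs

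$$(s_1,\dots,s_{2N})=(\rho_1,\sigma_1,\dots,\rho_N,\sigma_N),$$

define

$$a_i=G^{-1/2}\sum_{k=1}^ir_{i-k}\sigma_ke_k,\qquad b_j=G^{-1/2}\sum_{k=j}^Nr_{k-j}\sigma_ke_k.$$

These vectors lie in $X$. Let $g_{j,\pm}(x)$ equal $-\langle b_j,x\rangle$ if $\rho_j=\pm1$, and $-1$ otherwise. Put $L=\langle g(x),y\rangle$, with $y$ in the unit simplex of $\mathbb R^{2N}$.

Let $M_l$ be the average of $L$ over all choices of $s_{l+1},\dots,s_{2N}$. Its primal function is the largest of the averaged components of $g$.

- If $l=2j-1$, the component $(j,\rho_j)$ averages to the zero function, and all components are nonpositive at $x=0$. So $F_{M_l}\ge0=F_{M_l}(0)$.
- If $l=2i$, the components $(j,\rho_j)$ with $j\le i$ average to $-\langle b_j^i,x\rangle$, where $b^i_j$ is $b_j$ truncated to the coordinates $k\le i$. The other components average to $-1$ or $-1/2$. By (4), $\langle b_j^i,a_i\rangle=1/G$. So $\operatorname{val}M_l\le\max\{-1/G,-1/2\}\le-\varepsilon$.

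It remains to realize the $M_l$ as ergodic averages. Let $Q=8N$ and $\Xi=\mathbb Z/Q^{2N}\mathbb Z$, with the uniform measure and $\varphi(\xi)=\xi+1$. Write $\xi$ in base $Q$ with digits $d_1,\dots,d_{2N}$, the first being the most significant, and set $s_l=(-1)^{d_l}$. With probability at least $1/2$, every digit is at most $Q-3$.

On this event let $\nu_{2N}=1$, and $\nu_l=2Q^{2N-l-1}$ for $l<2N$. Along $\xi,\dots,\xi+\nu_l-1$ the first $l$ digits are constant, and every residue modulo $\nu_l$ occurs once. Since $Q$ is even, the remaining signs are equidistributed, so $L^{\nu_l}=M_l$. As $l$ decreases from $2N$ to $1$, we obtain $N$ upcrossings.

(ii) Use the construction of (i) with $2\lambda\varepsilon$ in place of $\varepsilon$, and replace $L$ by $\frac12L+\frac\lambda2|x|^2$. This lagrangian is normalized and has modulus $\lambda$. For odd $l$, the solution is $0$.

For $l=2i$, consider a point with $|x|<\varepsilon$. Near $x$ the components $-\langle b^i_j,\cdot\rangle$ exceed $-1/2$, so they determine the maximum. The derivative of the primal function at $x$ in the direction $a_i$ is therefore at most $-1/(2G)+\lambda|x|$. This is negative, because $1/G\ge2\lambda\varepsilon$. So the solution has norm at least $\varepsilon$, and there are at least $N$ jumps. □

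## 6 Application: Stochastic Programming

We return to problem $(M)$, under the following assumptions.

$A_1$: $X$ is as in Section 2, and $f_0$ and the $g_i$ are convex in $x$ and measurable in $\xi$.

$A_2$: $\theta:\mathbb R^m\to\mathbb R$ is convex and nondecreasing, and $Y=\operatorname{dom}\theta^*$.

$A_3$: The lagrangian $f_0+\langle g,y\rangle-\theta^*(y)$ is bounded by 1 and is 1-Lipschitz in $x$.

For example, let $\theta(u)=r\max\{0,u_1,\dots,u_m\}$, and let $f_0$ and the $g_i$ be uniformly bounded and uniformly Lipschitz. Then $A_3$ holds after a rescaling that does not depend on $m$.

The primal function $F_I$ of $L_I$ is the penalized cost over the period $I$:

$$F_I(x)=\frac1{|I|}\sum_{k\in I}f_0(\xi^k,x)+\theta\Big(\frac1{|I|}\sum_{k\in I}g(\xi^k,x)\Big).$$

Theorem 5.1 bounds the fluctuations of the sampled optimal cost, whatever the numbers of variables and constraints. We now ask how well a decision can perform out of sample.

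A *planning rule* observes $L(\xi^1),\dots,L(\xi^T)$ and may randomize. It returns, measurably, a horizon $\nu\in\{1,\dots,T\}$ and a decision $x\in X$. Its *excess cost* is

$$F_I(x)-\min_XF_I,\qquad I=\{T+1,\dots,T+\nu\}.$$

**Theorem 6.1.** *For each $T$ there is an explicit planning rule such that, for every normalized random lagrangian and every measure preserving $\varphi$, the expected excess cost is at most*

$$\frac{\pi+o(1)}{\log\log T}.$$

*The term $o(1)$ depends only on $T$. In particular, the bound holds under $A_1$–$A_3$.*

**Proof.** Choose integers $d\ge2$ and $N\ge1$ with $d^N\le T$. The rule draws $j\in\{1,\dots,N\}$ and $k\in\{0,\dots,d-1\}$ uniformly and independently, and sets $\nu=d^{N-j}$. It splits the last $k\nu$ observations into consecutive blocks of length $\nu$, with primal functions $F_0,\dots,F_{k-1}$. Starting from a fixed $x^0\in X$, it computes

$$x^{i+1}=\operatorname*{argmin}_{x\in X}\Big\{F_i(x)+\frac{\sqrt d}4|x-x^i|^2\Big\}$$

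and returns $x^k$.

We first recall the standard regret bound for this recursion. By strong convexity, every $x\in X$ satisfies

$$F_i(x^{i+1})+\tfrac{\sqrt d}4|x^{i+1}-x^i|^2\le F_i(x)+\tfrac{\sqrt d}4\big(|x-x^i|^2-|x-x^{i+1}|^2\big).$$

Since $F_i$ is 1-Lipschitz, the left side is at least $F_i(x^i)-1/\sqrt d$. Summing over $d$ blocks gives

$$\frac1d\sum_{i<d}F_i(x^i)\le\min_{x\in X}\frac1d\sum_{i<d}F_i(x)+\frac2{\sqrt d}.\tag{5}$$

Fix $\xi$ and give $\Omega=\{1,\dots,d^N\}$ the uniform measure, with $L(\xi^t)$ attached to $t$. Let $\mathcal G_j$ be generated by the partition into consecutive blocks of length $d^{N-j}$. Inside each block of $\mathcal G_{j-1}$, run the recursion over its $d$ sub-blocks.

In the notation of Section 4, the average over these blocks of the minimum in (5) is $v(\mathcal G_{j-1},\mathcal G_j)$. The average of $\min F_i$ over all the sub-blocks is $v(\mathcal G_j,\mathcal G_j)$. So the excess cost, averaged over sub-blocks and over $j$, is at most

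$$\frac1N\sum_{j=1}^N\big(v(\mathcal G_{j-1},\mathcal G_j)-v(\mathcal G_j,\mathcal G_j)\big)+\frac2{\sqrt d}\ \le\ \frac\pi{\log n-1}+\frac{4n}N+\frac2{\sqrt d}.$$

Here we applied Theorem 2.4 to the increasing pairs $(\mathcal G_0,\mathcal G_1),(\mathcal G_1,\mathcal G_1),(\mathcal G_1,\mathcal G_2),\dots$

By stationarity, the expectation of this averaged excess cost equals the expected excess cost of the rule. For large $T$ put $\ell=\log\log T$, and take

$$d=\lceil\ell^4\rceil,\qquad N=\lfloor\log T/\log d\rfloor,\qquad n=\lfloor N/\ell^2\rfloor.$$

The bound becomes $\pi/\ell+O(\ell^{-2}\log\ell)$. □

**Remark 4.** If $g$ is deterministic, as in the application in [3], then $F_I$ is an average of convex functions and we may take $Y$ to be a point. Remark 1, with $d=\lceil\log^2T\rceil$, improves the bound to $O(\log\log T/\log T)$. This is the rate of [20] for a fixed finite set of decisions. The next theorem shows that random constraints rule out such an improvement.

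**Theorem 6.2.** *For each large $T$ there is a finite-dimensional problem satisfying $A_1$–$A_3$, with $f_0=0$, affine $g_i$ and $\theta(u)=\max_iu_i$, driven by a stationary ergodic finite-state Markov chain, on which every planning rule has expected excess cost at least*

$$\frac{\pi-o(1)}{\log\log T}.$$

*This holds even if the rule knows the law of the chain and observes its states up to time $T$.*

**Proof.** Let $N=\lceil\log_2T\rceil+1$, $p_k=2^{k-N}$, $G=G_N$ and $q=\lfloor G^{1/4}\rfloor$. Note that $p_1\le1/T$ and $p_N=1$.

*The problem.* A state consists of a counter $c_k\in\mathbb Z/(T+1)\mathbb Z$ and a sign $\sigma_k$ for each level $k=1,\dots,N$. At each step we draw an independent $\kappa$ with $P(\kappa\le k)=p_k$. Every level $k\ge\kappa$ is then *renewed*: its counter increases by one and its sign is redrawn uniformly and independently. The chain is irreducible and the uniform law is invariant. We take $\Xi$ to be its path space and $\varphi$ the shift.

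Let $X$ be the unit ball of the space with orthonormal basis $(e_{k,c})$, indexed by levels and counter values. Put

$$b_j=G^{-1/2}\sum_{k=j}^Nr_{k-j}\sigma_ke_{k,c_k}.$$

For each level $j$ and each set $A$ of at most $q$ counter values, let

$$g_{j,A}(x)=\begin{cases}-\langle b_j,x\rangle&\text{if }c_j\in A,\\-1/G&\text{otherwise.}\end{cases}$$

Since $|b_j|\le1\le G$, assumptions $A_1$–$A_3$ hold.

Condition on the past and on the rule's randomization. Then $\nu$ and $x$ are fixed, while the future renewals and new signs keep their laws. A *$k$-run* is a maximal subinterval of $I$ on which $c_k$ is constant. Since $\nu\le T$, no counter returns to an earlier value between times $T$ and $T+\nu$.

*The cost of the rule.* Let $j$ be the least level with $\nu p_j\ge\sqrt q$, or $j=N$ if there is none. Then $\nu p_j\le2\sqrt q$. Let $A$ be the set of new values taken by $c_j$ during $I$, unless there are more than $q$ of them, in which case let $A=\emptyset$.

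The exceptional case has probability at most $2/\sqrt q$. The expected fraction of $I$ before the first renewal of level $j$ is at most $(1-p_j)/(\nu p_j)\le1/\sqrt q$.

From that renewal on, all signs in $b_j$ were drawn after time $T$. So $b_j$ has mean zero given the renewal times, and these times determine $A$. Bounding $F_I(x)$ below by the average of $g_{j,A}(x)$ over $I$, we get

$$EF_I(x)\ge-\frac3{G\sqrt q}.\tag{6}$$

*The best cost in hindsight.* Let $l$ be the least level with $\nu p_l\ge q^2$, or $l=N$ if there is none. Then $\nu p_l\le2q^2$. Let $n_k$ be the number of $k$-runs, and put $G'=G+\sum_{k\le l}(n_k-1)$. We have $EG'\le G+4q^2$. The point

$$\hat x=(G')^{-1/2}\sum_{k\le l}r_{l-k}\sum_{k\text{-runs}}\sigma_ke_{k,c_k}$$

lies in $X$, because $\sum_{k\le l}r_{l-k}^2n_k\le G'$. We bound each component of $g$ at $\hat x$.

If $j\le l$, then (4) gives $\langle b_j,\hat x\rangle=(GG')^{-1/2}\le1/G$ at every time in $I$. So $g_{j,A}(\hat x)\le-(GG')^{-1/2}$ throughout $I$, for every $A$.

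If $j>l$, then $\langle b_j,\hat x\rangle=0$. Each $j$-run lies in an $l$-run. Hence the average of $g_{j,A}(\hat x)$ over $I$ is at most $-(1-\beta)/G$, where $\beta$ is the fraction of $I$ covered by the $q$ longest $l$-runs. If $l=N$ this case does not arise, and we set $\beta=0$.

If $l<N$, the expected sum of the squared lengths of the $l$-runs is at most

$$\nu\Big(1+2\sum_{h\ge1}(1-p_l)^h\Big)\le\frac{2\nu}{p_l}.$$

The Cauchy–Schwarz inequality then gives $E\beta\le\sqrt{2q/(\nu p_l)}\le\sqrt{2/q}$.

In all cases $F_I(\hat x)\le-(\sqrt{G/G'}-\beta)/G$. By Jensen's inequality,

$$E\min_XF_I\le-\frac1G\Big((1+4q^2/G)^{-1/2}-\sqrt{2/q}\Big).\tag{7}$$

Subtract (7) from (6). The expected excess cost is at least

$$\frac1G\Big((1+4q^2/G)^{-1/2}-\frac5{\sqrt q}\Big).$$

As $T\to\infty$ we have $q\to\infty$, $q^2/G\to0$ and $G\sim\pi^{-1}\log\log T$. This proves the theorem. □
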